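# Optimal Human Robot Task Allocation without Observing the Human

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Hu and Lin allocate assembly work between a human and a robot by composing Markov decision processes (MDPs) in which fatigue and trust move up and down finite ladders of levels. Their policies read these levels in real time. We ask for the best allocation when the levels are never observed and the work is assigned in advance. We allow any number of ladders of any height, penalize saturation at the ends of each ladder, and admit temporal logic constraints on the workload in sliding windows. If the delegable stages are equally demanding and work never lowers fatigue, the answer is a single counter: add a fixed rate at each stage, and call the human whenever the total passes an integer. The optimal rates minimize a convex function. Although the composed MDP is exponentially large and unobserved, an optimal finite plan can be computed exactly in polynomial time. Under a noise condition, an $\epsilon$-optimal infinite plan of period $O(\log(1/\epsilon))$ can be computed in time polynomial in $\log(1/\epsilon)$, and this order of the period is necessary. With one delegable stage, the optimal human share is a devil's staircase in the price of labor. We also characterize the cost tables for which even spacing is always optimal, and show that unequal stages make exact planning NP-hard.

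**Note to Practitioners.** Many work cells have no fatigue sensor and run on a fixed rota. For the models considered here, the best rota can be generated by one accumulator. The human has to be measured only during calibration, and the amount of calibration does not grow with the number of fatigue levels. Comparing the best rota with the best feedback policy shows what a sensor would save. The results apply when the cost comes from overloading an exhausted worker or idling a rested one.

## I. Introduction

### A. Background and Motivation

In the framework of Wu, Hu and Lin [1], a task, a robot, human trust and human fatigue are separate MDPs driven by common actions. Fatigue may rise one level when the human works and may fall one level when the robot works, and it saturates at both ends. The controller minimizes the average cost per cycle (ACPC) under a linear temporal logic (LTL) specification.

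The authors identify real time observation of the human as the limitation of their approach. This leaves a basic question about their model: *what is the best division of work if the human is not observed at all?*

The answer is not obviously to spread the work evenly. A long run of work or rest drives the hidden level to a known end of the ladder, so bursts reduce the planner's uncertainty. For some cost tables, bursts do beat even spacing. We show that under saturation penalties they never do.

### B. Relevant Work

Planning in unobserved MDPs is NP-complete over a finite horizon [2] and undecidable in the long run [3]. Chatterjee, Lurie, Saona and Ziliotto [4] show that for ergodic unobserved MDPs the long-run value can be approximated, while the exact problem remains undecidable. Their construction has a state for every action sequence as long as the forgetting time. On our models it would be exponentially large.

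Evenly spaced binary sequences, called mechanical or Sturmian words, solve several special problems. Hajek [5] introduced multimodularity and proved that they minimize the mean length of an exponential queue with an infinite buffer. Altman, Gaujal and Hordijk [6] developed this into a general method. The closest result to ours is that of Altman, Bhulai, Gaujal and Hordijk [7] on losses at servers with no waiting room, which are ladders with two levels. Mechanical words also arise in partially observed problems whose information state is one-dimensional [8], [9]. Finite buffers have been studied with a controller that is told of each overflow [10]. We know of no earlier open-loop optimality theorem for losses on ladders of arbitrary finite height, where both boundaries act and the belief has arbitrary dimension.

Several of our tools are borrowed. Passing from submodularity to evenly spaced optima is the method of [5], [6] and of Aubry–Mather theory [11], and its relation to discrete convexity is explained in [12]. Corners at rational frequencies and devil's staircases are known in other models [13], [14]. The piecewise affine dependence of Sturmian factor frequencies on the slope appears in [15].

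### C. Contributions

- We prove an exchange inequality for ladders that saturate at both ends (Lemma 2). It yields the optimal unobserved allocation for any number of ladders and stages (Theorem 1).
- We give polynomial time algorithms that never form the composed state space (Theorem 2), with a calibration bound that involves no mixing time (Corollary 1).
- We show that accuracy $\epsilon$ requires period $\Theta(\log(1/\epsilon))$ in the worst case. Exact optimality requires infinite memory on an uncountable set of prices of Hausdorff dimension zero (Theorem 3).
- We show why the hypotheses on costs and stages are needed (Theorems 4 and 5).

Sections II and III give the preliminaries and the model. Sections IV–VI treat structure, computation and memory. Section VII examines the hypotheses, Section VIII gives an example, and Section IX concludes.

## II. Preliminaries

### A. Ladders

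**Definition 1.** A *ladder* of height $N\ge1$ has levels $0,\dots,N$. The *push* $+$ sends $y$ to $\min(y+1,N)$ and is *wasted* if $y=N$. The push $-$ sends $y$ to $\max(y-1,0)$ and is wasted if $y=0$. For a string $u$ of pushes applied from level $y$, we write $y\cdot u$ for the final level, $O(y,u)$ for the number of wasted $+$, and $U(y,u)$ for the number of wasted $-$.

Apply the same string from levels $y\le y'$. The two runs stay ordered, and their gap shrinks by one exactly when a push is wasted in only one of them. Therefore

$$[U(y,u)-U(y',u)]+[O(y',u)-O(y,u)]\le y'-y,\tag{1}$$

and both brackets are nonnegative.

**Definition 2.** We write $u\preceq u'$ if $u'$ is obtained from $u$ by zero or more replacements of a factor $-+$ by $+-$.

### B. Submodular Functions

Let $\mathcal L$ be a set of integer vectors defined by constraints $z_t-z_s\le c_{st}$ with integers $c_{st}$. It is closed under coordinatewise minimum $\wedge$ and maximum $\vee$. A function $f$ is *submodular* if

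$$f(z\wedge z')+f(z\vee z')\le f(z)+f(z').\tag{2}$$

For $s\ne t$, its *mixed difference* at $y$ is $f(y+e_s+e_t)-f(y+e_s)-f(y+e_t)+f(y)$. The following criterion is standard.

**Lemma 1.** Suppose a real vector $\rho$ satisfies all constraints strictly, and let $z,z'\in\mathcal L$. If every mixed difference whose four points lie in $\mathcal L$ between $z\wedge z'$ and $z\vee z'$ is nonpositive, then (2) holds.

*Proof.* Let $y\le z$ be distinct points of $\mathcal L$. Among the coordinates with $y_t<z_t$, choose one minimizing $y_t-\rho_t$. If $y+e_t\notin\mathcal L$, then $y_t-y_s=c_{st}$ for some $s$. This gives $z_s\ge z_t-c_{st}>y_s$ and $y_s-\rho_s<y_t-\rho_t$, a contradiction.

Hence there are chains of unit steps in $\mathcal L$ from $z\wedge z'$ to $z$ and to $z'$. They use disjoint coordinates, so the joins of their members form a grid in $\mathcal L$. Summing the mixed differences over the grid gives (2). ∎

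We use one external algorithm. A rational submodular function on a lattice family of sets can be minimized in polynomial time with a value oracle [16, Sec. 10.3], [17]. Encode $z$ by the set $\{(t,i):1\le i\le z_t\}$. The result then applies to subsets of $\{0,\dots,P\}^{P+1}$ given by difference constraints and coordinate bounds, in time polynomial in $P$ and the bit lengths.

## III. Modeling and Problem Formulation

### A. Modeling

**Task model.** A cycle has $d$ stages that can be delegated. Their successive occurrences are the *slots* $t=1,2,\dots$, and slot $t$ belongs to the stage $j\in\{1,\dots,d\}$ with $j\equiv t \pmod d$. A *rota* $w\in\{h,r\}^{\mathbb N}$ gives each slot to the human or the robot.

**Human model.** There are $n$ ladders, of heights $N_i\le N$, with arbitrary initial distributions. Each has its own laws $H,R,E_1,\dots,E_d$ on push strings of length at most $L$. In a slot of stage $j$, the ladder receives a string drawn from $H$ or $R$, according to the rota. It then receives a string drawn from $E_j$, which represents any non-delegable work that follows. For each ladder, the draws and the initial level are independent. Different ladders may be correlated. The stages are equally demanding in the sense that $H$ and $R$ do not depend on $j$.

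**Cost model.** On ladder $i$, a wasted $+$ costs $a_i\ge0$ and a wasted $-$ costs $b_i\ge0$. Giving stage $j$ to the human has a price $\lambda_j\in\mathbb R$. Put

$$W=\sum_i\max(a_i,b_i),\qquad K=\sum_iN_i\max(a_i,b_i).$$

**Assumption 1.** For each ladder, either for all $j$ the random strings $RE_jH$ and $HE_jR$ can be coupled so that $RE_jH\preceq HE_jR$, or for all $j$ they can be coupled in the reverse order.

**Remark 1.** The assumption holds in the following two cases and their mirror images:

1. $H$ and all $E_j$ contain only $+$, and $R$ is arbitrary.
2. $H$ contains only $+$, $R$ contains only $-$, and the $E_j$ are arbitrary.

Indeed, with the same draws in both strings, $HE_jR$ arises from $RE_jH$ by moving pluses left and minuses right.

The fatigue model of [1] is of the first kind. This includes robot faults that are repaired at once, as the specification in [1] requires: $R$ is a possible $-$ for the rest, followed by a possible $+$ for the repair.

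The trust and robot models of [1] move and incur costs only during robot actions and repairs. With equal stages, their expected cost is linear in the number of robot slots up to a bounded term, so in the long run it is absorbed in the prices. Section VII relates the cost table of [1] to our penalties.

### B. Problem Formulation

A *window constraint* $(\ell,k^-,k^+)$, with integer entries, requires every $\ell$ consecutive slots to contain between $k^-$ and $k^+$ letters $h$. This is an LTL safety formula. The alternation requirement mentioned in [1] is $(2,1,1)$. A rota or finite word is *admissible* if it satisfies a given finite list of window constraints. Every rota completes infinitely many cycles, so the recurrence requirement of [1] holds automatically.

For a word $w$ consisting of whole cycles, let $F(w)$ be its expected cost.

**Problem 1.** Assuming that an admissible rota exists, find one that minimizes the ACPC

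$$J(w)=\limsup_{T\to\infty}F(w_1\cdots w_{Td})/T.$$

We denote the infimum by $J^*$. By (1),

$$|F(uv)-F(u)-F(v)|\le K.\tag{3}$$

So the cost per period $\Phi(w)=\lim_kF(w^k)/k$ exists. It satisfies $|\Phi(w)-F(w)|\le K$ and $\Phi(uv)=\Phi(vu)$.

## IV. Task Assignment without Observations

Assumption 1 is in force in Sections IV–VI. We start from an inequality that holds for every outcome of the draws.

**Lemma 2.** Fix a level $y_0$ and strings $s_1,s_2,s_3$, and put $V(u,v)=U(y_0,s_1us_2vs_3)$. If $u\preceq u'$ and $v\preceq v'$, then

$$V(u',v')+V(u,v)\le V(u',v)+V(u,v').\tag{4}$$

The same holds with $O$ in place of $U$.

*Proof.* We have $y\cdot(+-)=\min(y,N-1)\le\max(y,1)=y\cdot(-+)$. Since all pushes act monotonically,

$$y_0\cdot s_1u's_2\le y_0\cdot s_1us_2.$$

Let $g(y)=U(y,v's_3)-U(y,vs_3)$. The left side of (4) minus the right side equals $g(y_0\cdot s_1u's_2)-g(y_0\cdot s_1us_2)$. It is therefore enough to show that $g$ is nondecreasing.

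By telescoping, we may assume that $v$ and $v'$ differ by one replacement. A common prefix only composes $g$ with a monotone map, and a common suffix can be included in $s_3$. So let $v=-+$ and $v'=+-$, and put $f(y)=U(y,s_3)$. Then

$$U(y,v's_3)=f(\min(y,N-1)),\qquad U(y,vs_3)=\mathbf 1_{y=0}+f(\max(y,1)).$$

Subtracting gives

$$g(y)=\mathbf 1_{y=N}\,[f(N-1)-f(N)]-\mathbf 1_{y=0}\,[1-f(0)+f(1)].\tag{5}$$

Both brackets are nonnegative by (1), so $g$ is nondecreasing.

Reflecting the ladder exchanges $O$ and $U$ and reverses $\preceq$. Inequality (4) is unchanged when both orders are reversed, which proves the claim for $O$. ∎

We describe a word by a *count function* $z$, with $z(t)-z(t-1)=1$ if $w_t=h$ and $0$ otherwise. Adding an integer to $z$ does not change the word. A count function on $\mathbb Z$ has *period* $P$ and *rise* $k$ if $z(t+P)=z(t)+k$. We always take $P$ to be a multiple of $d$.

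**Lemma 3.** (a) $F$ is submodular on the count functions on $\{0,\dots,Td\}$ with given endpoints.

(b) $\Phi$ is submodular on the count functions with given period and rise.

*Proof.* (a) Apply Lemma 1 with $\rho_t=t/2$. Raising an interior coordinate $z(t)$ changes the letters in slots $t,t+1$ from $rh$ to $hr$. Two coordinates that can both be raised thus correspond to disjoint blocks of slots.

On one ladder, each change replaces a factor $RE_jH$ by $HE_jR$. Couple the two blocks independently as in Assumption 1, and use common draws elsewhere. By Lemma 2, the mixed differences of $\mathbb E\,U$ and $\mathbb E\,O$ are nonpositive, for either orientation in Assumption 1. The total price is linear in $z$. Summing over the ladders proves (a).

(b) Restrict $z$ and $z'$ to $q$ periods. Extend both at each end by a fixed number of cycles so that they acquire common endpoints. Apply (a), divide by $q$, and let $q\to\infty$. By (3), the extensions contribute $O(1/q)$. ∎

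**Definition 3.** For rates $x\in[0,1]^d$, define $X:\mathbb Z\to\mathbb R$ by $X(0)=0$ and $X(t)-X(t-1)=x_j$ for $t\equiv j\pmod d$. Put $\theta=X(d)$. The *counter rota* $w^{x,\varphi}$ with phase $\varphi\in[0,1)$ has the count function

$$z^{x,\varphi}(t)=\lfloor X(t)+\varphi\rfloor.$$

The *frequency vector* of a finite word lists, for each stage, the fraction of cycles in which that stage goes to the human.

**Lemma 4.** Let $\mathcal L$ consist of the count functions of period $Bd$ and a given rise that satisfy a possibly empty list of window constraints. Let $\Psi$ be submodular on $\mathcal L$, and invariant under adding integers and shifting time by $d$. If $z\in\mathcal L$ has frequency vector $x$, then

$$\Psi(z)\ge\int_0^1\Psi(z^{x,\varphi})\,d\varphi.$$

*Proof.* The $B$ functions $z(t+id)-z(id)$, $0\le i<B$, have sum $BX(t)$ and total $\Psi$-value $B\Psi(z)$. Among all tuples $(z^0,\dots,z^{B-1})$ in $\mathcal L$ with this sum and no larger total value, choose one minimizing $\sum_i\sum_{t=1}^{Bd}z^i(t)^2$.

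Suppose that $z^i(t)\ge z^k(t)+2$ for some $i,k,t$. Replace this pair by $(z^i-1)\vee z^k$ and $z^i\wedge(z^k+1)$. The sum is preserved, and by submodularity the total value does not increase. Wherever $z^i-z^k\ge2$, the two values move closer. Elsewhere they are exchanged. The sum of squares therefore decreases, a contradiction.

So at each $t$ the $B$ values differ by at most one. Sort the functions by repeatedly replacing pairs by their minimum and maximum, which again does not increase the total value. Sorted integers that differ by at most one are determined by their sum, and so

$$z^i(t)=\lfloor X(t)+i/B\rfloor.$$

Since $BX$ is integer valued, this is $z^{x,\varphi}$ for all $\varphi\in[i/B,(i+1)/B)$. ∎

Let $A_m(x)$ be the expected cost of the first $m$ cycles of $w^{x,\varphi}$, averaged over a uniform phase.

**Lemma 5.** The limit $\beta(x)=\lim_mA_m(x)/m$ exists, is continuous, and satisfies $|\beta-A_m/m|\le K/m$. If $\theta$ is rational, then $w^{x,\varphi}$ is periodic and $\beta(x)=\int_0^1J(w^{x,\varphi})\,d\varphi$. Otherwise $J(w^{x,\varphi})=\beta(x)$ for every $\varphi$.

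*Proof.* Deleting the first cycle changes the phase to $\varphi+\theta$ modulo 1, which preserves the uniform measure. So (3) gives $|A_{m+k}-A_m-A_k|\le K$, and the limit and the error bound follow. A small change of $x$ alters the first $md$ letters only for a small set of phases. Hence $A_m$ is continuous, and so is the uniform limit $\beta$.

If $B\theta$ is an integer, the rota repeats after $B$ cycles, and the integral formula follows by bounded convergence. If $\theta$ is irrational, cut the rota into blocks of $m$ cycles. Their phases are equidistributed, and $F$ of a block is a step function of its phase. By (3), $J(w^{x,\varphi})$ is within $K/m$ of $A_m(x)/m$. Let $m\to\infty$. ∎

Let $Q$ be the polytope of all $x\in[0,1]^d$ such that $k^-\le X(t+\ell)-X(t)\le k^+$ for every window constraint and all $0\le t<d$.

**Theorem 1.** (a) Every word $w$ of $T$ cycles with frequency vector $x$ satisfies $\Phi(w)\ge T\beta(x)$ and $F(w)\ge T\beta(x)-K$.

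(b) The function $\beta$ is convex.

(c) We have $J^*=\min_Q\beta$, and an admissible counter rota attains this value.

*Proof.* (a) Apply Lemmas 3–5 to the periodic extension of $w$.

(b) Let $x,x'$ be rational with common denominator $B$. Concatenate the first $m$ cycles of the $2B$ rotas $w^{x,i/B}$ and $w^{x',i/B}$, $0\le i<B$. The result has frequency vector $(x+x')/2$. By (a) and (3),

$$2Bm\,\beta\big((x+x')/2\big)\le BA_m(x)+BA_m(x')+2BK.$$

Letting $m\to\infty$ gives midpoint convexity at rational points. Continuity gives convexity.

(c) Let $w$ be admissible, and let $x$ be a limit point of the frequency vectors of its prefixes. Averaging a window constraint over the starting times $t,t+d,t+2d,\dots$ shows that $x\in Q$. By (a), the lower limit of the cost per cycle is at least $\min_Q\beta$.

Conversely, let $x$ minimize $\beta$ on $Q$. Each window count of $w^{x,\varphi}$ is the floor or the ceiling of $X(t+\ell)-X(t)$, so this rota is admissible for every phase. By Lemma 5, some phase has $J(w^{x,\varphi})\le\beta(x)$. ∎

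The lower bound holds for the lower limit, so by Fatou's lemma a randomly chosen rota does no better.

**Remark 2.** Suppose renewal arrivals are routed blindly to two exponential servers with finite buffers. For the first queue, $H$ is $+$, $R$ is empty, and $E_1$ lists the potential service completions, truncated at the capacity. For the second queue, $H$ and $R$ are exchanged. Assumption 1 holds, so a mechanical routing word minimizes the loss rate for all buffer sizes. For renewal arrivals, this extends the two-server result of [7] from no waiting room to any waiting room.

## V. Computing the Assignment

### A. Known Transition Probabilities

We take all data to be rational and the laws to be listed explicitly. Heights, window lengths, horizons and periods are written in unary. The fastest approximation uses a noise condition.

**Assumption 2.** There is $\delta>0$ such that for each ladder, possibly after reflection, each of the four events $H=+$, $R=-$, $H$ empty and $R$ empty has probability at least $\delta$.

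Put $\tau=\lceil8N^2/\delta\rceil$ and $D_m=A_m-A_{m-1}$.

**Lemma 6.** Under Assumption 2,

$$|\beta-D_m|\le\eta_m:=2dLW\,2^{-\lfloor(m-1)/\tau\rfloor}.$$

*Proof.* Call the number of pluses minus the number of minuses in a string its net count. A string with net count at least $N$ merges all starting levels. Otherwise the run from level 0 would never reach the top, so it would waste no $+$, and would then end at level $N$ or higher. The same holds for net count at most $-N$.

With probability $2\delta$, a draw from $H$ or $R$ can be regarded as a fair choice between the empty string and one fixed push. In any $\tau$ slots, the number $Y$ of such draws is binomial with parameters $\tau$ and $2\delta$. Given everything except these fair choices, the net count is a translate of a $\mathrm{Bin}(Y,1/2)$ variable, whose atoms are at most $(Y+1)^{-1/2}$. Since $\mathbb E\,(Y+1)^{-1}\le1/(2\delta\tau)$, the levels fail to merge with probability at most $2N/\sqrt{2\delta\tau}\le1/2$.

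Now $D_k$ is the phase average of the expected cost of cycle $k$. For $k\ge m$, after a shift of phase, $D_k$ and $D_m$ differ only through the levels $m-1$ cycles earlier. Ladder $i$ incurs at most $2dL\max(a_i,b_i)$ in one cycle. Thus $|D_k-D_m|\le\eta_m$, and $\beta$ is the Cesàro limit of the $D_k$. ∎

**Lemma 7.** Let $m$ be at least every window length. Each of $A_m$ and $D_m$ attains its minimum on $Q$ at a point where $B\theta$ is an integer for some integer $1\le B\le dm$.

*Proof.* Consider the arrangement of hyperplanes $X(t)-X(s)\in\mathbb Z$, $0\le s<t\le md$. The points $-X(t)$ modulo 1 cut the circle of phases into arcs. Within an open cell of the arrangement these points keep their cyclic order, each arc carries a fixed word, and its length is affine in $x$. Hence $A_m$ and $A_{m-1}$ are affine on each closed cell. The constraints defining $Q$ belong to the arrangement, so each minimum is attained at a vertex of the arrangement.

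Use the coordinates $X(1),\dots,X(d-1),\theta$. Each hyperplane through the vertex has the form

$$X(j)-X(j')+k\theta=\text{an integer},\qquad 0\le j,j'<d,\quad |k|\le m.$$

Represent it by an edge from $j'$ to $j$ with label $k$, and with label $-k$ in the reverse direction. Loops and parallel edges are allowed.

If every cycle had label sum zero, there would be numbers $\xi_j$ with $\xi_0=0$ and $\xi_j-\xi_{j'}+k=0$ on every edge. The direction $(\xi_1,\dots,\xi_{d-1},1)$ would then preserve all these equations, which is impossible at a vertex. So some cycle with at most $d$ edges has a nonzero label sum $\pm B$, with $B\le dm$. Adding its equations shows that $B\theta$ is an integer. ∎

> **Algorithm 1: RotaFinding**
>
> *Input:* the ladders, costs and window constraints, and an integer $m$.
>
> 1. For each $B=1,\dots,dm$ and each $k=0,\dots,Bd$, minimize $\Phi$ over the admissible count functions with period $Bd$, rise $k$ and $z(0)=0$, if there are any.
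> 2. Return the rota with the least $\Phi/B$.

**Theorem 2.** (a) A cheapest admissible word of $T$ cycles can be computed exactly in polynomial time. So can a cheapest admissible rota of any prescribed period.

(b) Let $0<\epsilon\le W$, and let $m$ be at least every window length. Suppose that $m\ge2K/\epsilon$, or that Assumption 2 holds and

$$m\ge1+\tau\lceil\log_2(4dLW/\epsilon)\rceil.$$

Then Algorithm 1 returns an admissible rota with $J\le J^*+\epsilon$ and a period of at most $dm$ cycles. It runs in time polynomial in $m$ and the input size.

*Proof.* (a) We evaluate $F$ one ladder at a time, by multiplying matrices of order $N_i+1$. Evaluating $\Phi$ also requires the Cesàro limit of the powers of each one-period matrix, which is found by rational linear algebra. Once the number of human slots is fixed, window constraints are difference constraints, also across the end of a period. By Lemma 3, each such number gives one submodular minimization as in Section II-B. We try all of them.

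(b) Let $f=A_m/m$ in the first case and $f=D_m$ in the second. By Lemma 5 or Lemma 6, $|f-\beta|\le\epsilon/2$. The minimizer $x$ of $f$ given by Lemma 7 therefore has $\beta(x)\le J^*+\epsilon$. By Lemma 5, some phase gives an admissible rota with cost at most $\beta(x)$ and a period of $B\le dm$ cycles. Algorithm 1 returns a rota at least as good. ∎

### B. Unknown Transition Probabilities

**Corollary 1.** Replace every law by an estimate within total variation distance $\alpha$, supported on strings of length at most $L$. Any $\epsilon$-optimal rota for the estimated model is $(\epsilon+8dLW\alpha)$-optimal for the true model.

*Proof.* Deleting one push changes the total penalty on ladder $i$ by at most $\max(a_i,b_i)$. This is immediate if the push was wasted, and follows from (1) otherwise. Replacing a whole draw therefore changes the penalty by at most $2L\max(a_i,b_i)$. Couple each of the $2d$ draws in a cycle with its estimate so that they differ with probability at most $\alpha$. The ACPC of every rota then changes by at most $4dLW\alpha$. Apply this to the chosen rota and to an optimal one. ∎

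In the fatigue model, each law is determined by a bounded number of coin biases, and empirical estimates preserve the first case of Remark 1. By Hoeffding's inequality, $O((dW/\epsilon)^2\log(2nd/\nu))$ observed trials per coin suffice with probability $1-\nu$. Neither the heights nor the mixing cycle of [1] enter this bound.

## VI. Memory and the Optimal Human Share

In this section $d=1$, $E_1$ is empty, there are no window constraints, and Assumption 2 holds. We also suppose that on the first ladder $H$ contains only $+$ and $a_1+b_1>0$. Write $\beta(\theta)=\beta_0(\theta)+\lambda\theta$. For rational $\theta$, the counter rotas of different phases are shifts of one another, so each has cost $\beta(\theta)$.

**Lemma 8.** Let $\ell\ge3$, $m\ge2$, $\Lambda=\ell(N_1+1)$ and $\kappa=(a_1+b_1)\delta^{m+2+2\Lambda}$. At every fraction $k/m\in(1/\ell,1-1/\ell)$, the slope of $\beta_0$ jumps by at least $m\kappa$.

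*Proof.* Set $\lambda=0$. Take a period $P>\max(2m,\ell)$ and a rise $\theta P$ with $\theta\in(1/\ell,1-1/\ell)$. Let $\mathcal L$ consist of the count functions with this period and rise that satisfy the window constraint $(\ell,1,\ell-1)$. Define

$$G(z)=\sum_{t=1}^P\big(z(t+m)-z(t)\big)^2,\qquad\Psi=\Phi-\tfrac\kappa2G.$$

*Step 1: $\Psi$ is submodular on $\mathcal L$.* We use Lemma 1, with one coordinate for each residue modulo $P$ and with $\rho_t=\theta t$. The mixed difference of $G$ is $-2$ for residues at cyclic distance $m$, and zero otherwise. By Lemma 3, it suffices to show that the mixed difference of $\Phi$ at distance $m$ is at most $-\kappa$.

Such a difference switches two blocks from $rh$ to $hr$ in every period, with $m-2$ slots between them. Over $q$ periods, starting at the first block, it telescopes into $q^2$ mixed differences for pairs of single blocks. All are nonpositive on each ladder, by the proof of Lemma 3.

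Consider one of the $q-O(1)$ terms whose two blocks lie in the same period and at least $\Lambda$ slots from both ends. Switching blocks changes the count in any interval by at most one. So the $\Lambda$ slots on either side of the pair contain at least $N_1$ copies of each letter. Couple the first ladder as in Remark 1, and consider the following event:

- In the preceding $\Lambda$ slots, each $h$ gives $+$ and each $r$ gives nothing.
- In both blocks, $h$ gives $+$ and $r$ gives $-$.
- The slots between the blocks give nothing.
- In the following $\Lambda$ slots, each $r$ gives $-$ and each $h$ gives nothing.

Its probability is at least $\delta^{m+2+2\Lambda}$. On this event the first block starts at level $N_1$. It ends at $N_1$ if unswitched and at $N_1-1$ if switched. The string after the second block starts with $N_1$ minuses, so (5) gives $g(N_1)=1$ and $g(N_1-1)=0$. The mixed difference of $U$ is thus $-1$. On all other outcomes it is nonpositive.

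Finally, $O-U$ equals the net count up to an error of $N_1$, and the expected net count is the same for all four words. So up to a bounded term, the mixed difference of the first ladder's penalty over $q$ periods is $a_1+b_1$ times that of $\mathbb E\,U$. Dividing by $q$ and letting $q\to\infty$ gives the bound $-\kappa$.

*Step 2: the corner.* Let $\gamma$ interpolate $y^2$ linearly between integers, and put $\psi(\theta)=\beta_0(\theta)-\frac\kappa2\gamma(m\theta)$. In a counter rota, the counts in windows of length $m$ are $\lfloor m\theta\rfloor$ or $\lceil m\theta\rceil$ and have mean $m\theta$. Its $\Psi$-value per slot is therefore $\psi(\theta)$.

Take rationals $\theta_1,\theta_2\in(1/\ell,1-1/\ell)$ with common denominator $B$. Let $u,v$ be the first $B$ letters of their counter rotas with phase zero. Both words start with $r$, end with $h$, and have no run of length $\ell$. So the periodic extension of $u^qv^q$ satisfies the window constraint. For large $q$, Lemma 4 gives

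$$2qB\,\psi\big((\theta_1+\theta_2)/2\big)\le\Psi(u^qv^q)=qB\big(\psi(\theta_1)+\psi(\theta_2)\big)+O(1).$$

By continuity, $\psi$ is convex on $(1/\ell,1-1/\ell)$. The slope of $\gamma(m\theta)$ jumps by $2m$ at $k/m$, which proves the lemma. ∎

**Theorem 3.** (a) The optimal share $\theta^*(\lambda)$ is unique, continuous and nonincreasing. It takes every value in $(0,1)$, and takes each rational one on an interval of positive length.

(b) The prices with irrational $\theta^*(\lambda)$ form an uncountable set of Hausdorff dimension zero. These are exactly the prices for which no eventually periodic rota is optimal.

(c) For some price there is $c>0$ such that every rota of eventual period $B$ has $J-J^*\ge c\,\delta^{6B}/B$. Thus the period $O(\log(1/\epsilon))$ in Theorem 2 has the best possible order.

*Proof.* (a) By Lemma 8, the convex function $\beta_0$ has a corner at every rational in $(0,1)$, so it is strictly convex. This gives uniqueness, and hence continuity. For $0<\theta<1$, we have $\theta^*(\lambda)=\theta$ exactly when $-\lambda$ is a subgradient of $\beta_0$ at $\theta$. The other claims follow.

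(b) The set is uncountable by (a). An eventually periodic rota has a rational share $\theta$ and costs at least $\beta(\theta)$. With Lemma 5, this proves the second sentence.

For the dimension, compute $D_m$ with price zero. It is affine between consecutive fractions of denominator at most $m$, so it has at most $m^2$ slopes. Let $\theta$ be irrational, and let $m+1$ be a continued fraction denominator of $\theta$. By the best approximation property, $\theta$ has distance at least $1/(2m(m+1))$ from all those fractions. Compare difference quotients over this distance on both sides of $\theta$. By Lemma 6, every subgradient of $\beta_0$ at $\theta$ is within $4m(m+1)\eta_m$ of a slope of $D_m$.

So each exceptional price belongs, for infinitely many $m$, to a fixed union of $m^2$ intervals of length $8m(m+1)\eta_m$. For every $s>0$, the series $\sum_m m^2(8m(m+1)\eta_m)^s$ converges. Hence the dimension is zero.

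(c) Choose $\lambda$ so that $\theta^*=(3-\sqrt5)/2$. Every fraction $k/B$ has distance at least $1/(3B^2)$ from $\theta^*$. On each side of $\theta^*$, successive convergents have denominators with ratio at most 3. So on the side of $k/B$ there is a convergent with denominator $m\in[2B,6B]$.

This convergent belongs to $[1/3,1/2]$ and is within $1/(4B^2)$ of $\theta^*$. It therefore lies between $\theta^*$ and $k/B$, at distance at least $1/(12B^2)$ from the latter. Convexity and Lemma 8 with $\ell=4$ give

$$\beta(k/B)-\beta(\theta^*)\ge\frac{m\kappa}{12B^2}\ge c\,\frac{\delta^{6B}}{B}.\qquad∎$$

## VII. Limits of the Model

Assumption 1 cannot be dropped. Take a ladder of height one with $H=+-$ and $R=-+$. Alternation wastes half of all pushes, while long runs of each letter waste almost none.

We next consider general cost tables, as used in [1]. Take $d=1$, $E_1$ empty, and one ladder of height $N$. Let $h$ push up with probability $p$, let $r$ push down with probability $p$, and let nothing happen otherwise. At level $y$, the two actions cost $c_h(y)$ and $c_r(y)$. Define

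$$v(y)=c_h(N)+c_r(0)-c_h(y)-c_r(y+1),\qquad 0\le y<N.$$

**Theorem 4.** The following are equivalent:

1. The function $v$ is a nonnegative constant.
2. For every $p\in(0,1)$, alternation is cheapest among the periodic rotas with share $1/2$.

In this case the table has the same long-run cost as the penalties $a=0$ and $b=v/p$, together with a price and a constant per cycle.

*Proof.* In a finite word, let $n_h$ and $n_r$ count the letters. Let $n_h(y)$ and $n_r(y)$ be the expected numbers played at level $y$. Upward and downward crossings of an edge differ by at most one, so $|n_h(y)-n_r(y+1)|\le1/p$ for $y<N$. The expected cost is therefore

$$c_h(N)\,n_h+c_r(0)\,n_r-\sum_{y<N}v(y)\,n_r(y+1)+O(1).\tag{6}$$

If $v$ is constant, the sum equals $v\,(n_r-\mathbb E\,U/p)$. This proves the last statement, and Theorem 1 gives $1\Rightarrow2$.

Now assume 2, and let $\bar v$ be the mean of $v$. Call the long-run value of the sum in (6), per robot slot, the *gain*. Under alternation, the stationary law before $h$ is proportional to $(1,\dots,1,1-p)$, and the law before $r$ is its mirror image. The gain is $N\bar v/(N+1-p)$, which tends to $\bar v$ as $p\to1$.

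Consider the periods $r^Nh^{y+1}rh^{N-y}$ and $r^{N+1}h^{N+1}$. Both have share $1/2$. If every action produces its push, both end at level $N$ from any start. As $p\to1$, their gains therefore tend to

$$\frac{N\bar v+v(y)}{N+1}\qquad\text{and}\qquad\frac{N\bar v}{N+1}.$$

Neither limit can exceed $\bar v$. Hence $v(y)\le\bar v$ for all $y$, and $\bar v\ge0$. This is statement 1. ∎

**Theorem 5.** If $H$ may depend on the stage, then finding a cheapest word is NP-hard, even for one cycle and one ladder of height one.

*Proof.* Take a SUBSET SUM instance with positive integers $s_1,\dots,s_d$ and target $\sigma_0$. Put

$$Z=\Big(\sum_js_j\Big)^3,\qquad p_j=s_j/Z,\qquad\lambda_j=p_j+p_j^2/2-p_j\sigma_0/Z.$$

The ladder starts at level 0. At stage $j$, the human gives $+$ with probability $p_j$, and the robot gives nothing. Let $E_d=-$, let the other $E_j$ be empty, and set $a=0$ and $b=1$.

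Suppose the human receives the set $I$ of stages, with $\sigma=\sum_{j\in I}s_j$. The cost is

$$\prod_{j\in I}(1-p_j)+\sum_{j\in I}\lambda_j=1+\frac{(\sigma-\sigma_0)^2-\sigma_0^2}{2Z^2}-\zeta,$$

where the Bonferroni inequalities give $0\le\zeta\le\sigma^3/(6Z^3)\le1/(6Z^2)$. This cost is at most $1-\sigma_0^2/(2Z^2)$ exactly when $\sigma=\sigma_0$. ∎

## VIII. Example

We take the three-level fatigue ladder of [1] by itself, with the move probability $p=1/2$ of its first stage. Its cost table is $c_h=(0.03,0.1,0.3)$ and $c_r=(0.3,0.1,0.03)$. Thus $v(0)=v(1)=0.47$, and the table passes the test of Theorem 4. By (6),

$$J=0.3-0.47(1-\theta)+0.94\,u,$$

where $u$ is the rate of wasted $-$ per cycle. Solving the three-state stationary equations gives Table I.

**Table I. Costs of some rotas**

| Period of the rota | $\theta$ | $u$ | ACPC |
|---|---|---|---|
| $hr$ (counter) | 1/2 | 1/20 | 0.1120 |
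| $hhrr$ | 1/2 | 5/92 | 0.1161 |
| independent fair coins | 1/2 | 1/12 | 0.1433 |
| $hhrhr$ (counter) | 3/5 | 11/705 | 0.1267 |
| $hhhrr$ | 3/5 | 15/769 | 0.1303 |
| $hhr$ (counter) | 2/3 | 1/198 | 0.1481 |

By symmetry and convexity, alternation is optimal among all rotas. If the human must perform at least three of every five cycles, repeating $hhrhr$ is optimal.

A controller that observes fatigue can avoid every wasted push and achieve $0.065$, the least possible value. The sensor is therefore worth exactly $0.047$ per cycle in this example.

The full case study of [1] uses move probabilities between $0.5$ and $0.6$ for different actions, and slightly different robot and trust parameters for its two delegable stages. Our theorems cover its version with equal parameters. They do not cover the unequal version.

## IX. Conclusion

For ladder models with saturation penalties, equally demanding stages and the exchange property of Assumption 1, one counter generates an optimal unobserved allocation. Finite and periodic plans can be optimized exactly in polynomial time. Under the noise condition, a logarithmic period suffices for the long-run problem and is sometimes necessary.

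A rota ignores robot faults, although the repairs they cause carry some information about fatigue. It remains open whether policies that react to faults admit a comparable description. It is also open how well the problem with unequal stages can be approximated.
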